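\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{#1}}:}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\begin{document}

\title{On the exponents for which convexity of $(p^a)^\top W p^b$ can be recognized}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed pair of nonzero real exponents $a\ge b$, this note determines how hard it is to decide, given $W$, whether $(p^a)^\top Wp^b$ is convex on the positive orthant. The problem is strongly NP-hard if $a>1$ and $a+b>1$, except on the ray $b=1$, $a\ge2$. For all other pairs, an explicit necessary and sufficient condition is given. Thus the convexity of $p^\top Wp^\alpha$ is easy to recognize for $\alpha=1$ and $\alpha=2$, but hard for every $\alpha$ in between. It also follows that deciding convexity is hard for even quartic forms with non-negative coefficients, and that computing the strong convexity modulus is hard for non-negative combinations of the convex functions $p_i^3/p_j$.
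\end{abstract}

\begin{IEEEkeywords}
Convexity, signomials, M-matrices, NP-hardness, dichotomy
\end{IEEEkeywords}

\section{Introduction}
\noindent A convex model is useful only if its convexity can be verified. Families of functions whose convexity can be read off from a coefficient matrix are therefore valuable, the standard example being $p^\top Wp$. Mohan \cite{mohan} gave sufficient conditions of this kind for $p^\top W\log(p)$, $p^\top Wp^2$ and $(p^k)^\top Wp^k$. He closed by asking about conditions that are also necessary, and about matrices that are not symmetric. All of these functions belong to the family
\begin{align}
f_W(p)=(p^a)^\top Wp^b=\sum_{i,j}W_{ij}\,p_i^ap_j^b ,
\end{align}
the logarithm being a limiting case.

The aim of this work is to answer the following question: \emph{for which exponents can a usable criterion exist at all?} Transposing $W$ exchanges the exponents, and $f_W$ is separable when $ab=0$. So it is assumed that $a\ge b$ and $ab\neq0$. The answer is governed by the set
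\begin{equation}
\begin{aligned}
\mathcal H={}&\{(a,b):a>1,\ a+b>1\}\\
&\setminus\{(a,1):a\ge2\}.
\end{aligned}
\end{equation}
In the first part, an exact criterion is found for every pair outside $\mathcal H$. In the second part, recognition is shown to be strongly NP-hard for every pair in $\mathcal H$.

Deciding convexity is known to be strongly NP-hard for quartic polynomials \cite{aopt} and for cubics over a box \cite{ah}. The quartic problem is even complete for the universal theory of the reals \cite{bdj}. The closest work is that of Zheng, Sakos and Varvitsiotis \cite{zsv}, who obtain hardness for signomials on the orthant by a linear substitution in a quartic. These results use polynomials of degree at least three with several kinds of monomials. Here a single bivariate monomial is fixed in advance, its degree may be arbitrarily close to $1$, and the monomials that lead to hardness are identified exactly. For $b<1$, hardness holds although the Hessian has non-positive off-diagonal entries everywhere, so that choosing the signs of a direction of negative curvature is trivial.

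Some ideas are borrowed. The cubic case is settled by the argument of \cite{mohan}. Encoding constraints by the minimizers of small gadgets is standard for valued constraint satisfaction \cite{tz}. The use of a rotation-invariant set with no constant element was suggested by \cite{bk}. The final passage from MAX-CUT to a bilinear problem follows Alon and Naor \cite{an}.

The next section fixes notation. The main results and their proofs follow, and the note ends with two open cases.

\section{Preliminaries}
\noindent Convexity refers to the open positive orthant unless stated otherwise. The matrix $W$ is real and $n\times n$. It need not be symmetric, except that when $a=b$ it is replaced by its symmetric part in Theorem 1. Put $s=a+b$.

\head{States and forms} A \emph{state} is a pair $\xi=(p,u)$ with $p>0$ and $u\in\mathbb R$. A \emph{configuration} assigns a state to each variable. Define $w(\xi)=p^su^2$ and
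\begin{equation}
\begin{aligned}
K(\xi,\xi')=p^ap'^b\big[&a(a-1)u^2+2ab\,uu'\\
&+b(b-1)u'^2\big].
\end{aligned}
\end{equation}
With $v_i=p_iu_i$, differentiation gives
\begin{align}
v^\top\nabla^2f_W(p)\,v=Q_W:=\sum_{i,j}W_{ij}K(\xi_i,\xi_j).
\end{align}
Such a function of configurations is called a \emph{form}. So $f_W$ is convex if and only if $Q_W\ge0$. Since $K(\xi,\xi)=s(s-1)w(\xi)$, any combination of the $w_i=w(\xi_i)$ is a form when $s>1$.

\head{Scaling} The states with $u\ne0$ form a group under coordinatewise multiplication, with unit $\one=(1,1)$. Multiplying all states by $g$ multiplies every form by $w(g)$. By continuity, a form is non-negative as soon as it is non-negative with one chosen variable fixed at $\one$.

\head{The profile} For $s>1$ put $\theta=a/s$. If $uu'\neq0$, then
\begin{align}
K(\xi,\xi')&=w^\theta w'^{1-\theta}\psi(u/u'),\label{profile}\\
\psi(\rho)&=\frac{a(a-1)\rho^2+2ab\rho+b(b-1)}{|\rho|^{2\theta}},\nonumber\\
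\rho\psi'(\rho)&=\frac{2ab\,(\rho-1)\big((a-1)\rho+b-1\big)}{s\,|\rho|^{2\theta}}.\label{deriv}
\end{align}

\head{Perron--Frobenius \cite{hj}} Let $H$ be positive semidefinite and irreducible, with non-positive off-diagonal entries. Then a nonzero $z$ with $z^\top Hz=0$ has no zero coordinate.

\head{Gap problems \cite{py,almss,bek}} There is a constant $\gamma>0$ such that, given a graph and an integer $k\in[\gamma N,N]$, it is NP-hard to distinguish $\opt\ge k$ from $\opt\le k-\gamma N$ in each of two settings. In the first, $\opt$ is the maximum cut and $N$ is the number of edges. In the second, $\opt$ is the independence number, $N$ is the number of vertices, and all degrees are at most three.

\head{Hard pairs} For $s>1$, the \emph{convexity gap problem} is to distinguish ``$f_{W-I}$ is convex'' from ``$f_{W+I}$ is not convex'' for an integer matrix $W$. The pair $(a,b)$ is \emph{hard} if this is NP-hard for matrices with entries of size $O(n)$. Since $f_I$ is convex, deciding convexity of $f_W$ is then strongly NP-hard. The exponents are fixed, and a reduction may contain finitely many rational constants that depend on them.

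\section{The Main Results}

\head{Theorem 1} The pairs outside $\mathcal H$ fall into five cases. In each, $f_W$ is convex if and only if the stated condition holds.
\begin{enumerate}
\item[(i)] $s\le1$: every term $W_{ij}p_i^ap_j^b$ is convex.
\item[(ii)] $s>1$, $a\le1$, $b<1$: $W_{ij}\le0$ for $i\ne j$, and $f_W\ge0$.
\item[(iii)] $a=b=1$: $W\succeq0$.
\item[(iv)] $a=2$, $b=1$: $W_{ij}\geq0$ for $i\ne j$, and
\[
3W_{kk}\ge\sum_{j\ne k}W_{kj}^2/W_{jk}\quad\text{for all }k,
\]
where $0/0=0$ and $c/0=\infty$ for $c>0$.
\item[(v)] $a>2$, $b=1$: $W$ is a non-negative diagonal matrix.
\end{enumerate}

\head{Proof} If $f_W$ is convex, then $p_i^2\partial_i^2f_W\ge0$, that is,
\begin{equation}\label{diag}
\begin{aligned}
s(s-1)W_{ii}p_i^s+\sum_{j\ne i}\big[&a(a-1)W_{ij}p_i^ap_j^b\\[-2mm]
&+b(b-1)W_{ji}p_i^bp_j^a\big]\ge0 .
\end{aligned}
\end{equation}
If $a>0$, letting one $p_j\to\infty$ gives $b(b-1)W_{ji}\ge0$. If $b<0$, letting one $p_j\to0$ gives $a(a-1)W_{ij}\ge0$.

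(i) Only necessity needs proof. If $a<0$, the monomials are convex and the off-diagonal entries are non-negative. If $b>0$, the monomials are concave and these entries are non-positive. Sending all $p_j$ with $j\neq i$ to $\infty$, respectively to $0$, in \eqref{diag} shows that the diagonal terms are convex too.

Now let $b<0<a$ and $i\ne j$. Replace $p_i,p_j$ by $rp_i,p_j/r$, divide $f_W$ by $r^{a-b}$, and let $r\to\infty$. The limit is $W_{ij}p_i^ap_j^b$, which is therefore convex. If $s=1$, the diagonal terms are linear. If $s<1$, the Hessian determinant of $p_i^ap_j^b$ has the sign of $ab(1-s)<0$. So $W$ is diagonal and the claim follows.

(ii) Here $0<b<1$, so the sign condition is necessary. Taking all $u_i=1$ gives $Q_W=s(s-1)f_W$, so $f_W\ge0$ is necessary. Conversely, the weights $a(1-a)$, $b(1-b)$, $s(s-1)$ are non-negative and sum to $2ab$. The AM--GM inequality gives
\begin{multline*}
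a(1-a)u^2+b(1-b)u'^2\\+s(s-1)|u|^{2\theta}|u'|^{2-2\theta}\ge2ab|uu'| .
\end{multline*}
This implies $K\le s(s-1)w^\theta w'^{1-\theta}$. Hence $Q_W\ge s(s-1)F(w)$, where
\begin{align}
F(w)=\sum_{i,j}W_{ij}w_i^\theta w_j^{1-\theta}=f_W(w^{1/s})\ge0 .
\end{align}

(iii) This is the quadratic case.

(iv) The Hessian is linear in $p$, so it suffices to test it at the coordinate vectors. At the $k$th one, half of its quadratic form is
\[
3W_{kk}v_k^2+\sum_{j\ne k}\big(W_{jk}v_j^2+2W_{kj}v_kv_j\big).
\]
Minimizing over the $v_j$ gives the condition.

(v) Set $p_i=r$ and all other coordinates to $1$. For $j\neq i$,
\begin{gather*}
\partial_i^2f_W=O(r^{a-1}),\qquad\partial_j^2f_W=O(r),\\
\partial_i\partial_jf_W=aW_{ij}r^{a-1}+O(1).
\end{gather*}
Since $2a-2>a$, this $2\times2$ minor becomes negative unless $W_{ij}=0$. The diagonal case is immediate. \eop

\noindent The conditions other than (ii) can be checked exactly in polynomial time. In (ii), once the signs are right, $F$ is convex, and the condition is that its minimum on the simplex is non-negative. Such hidden convexity is familiar from AM--GM certificates \cite{cs}. For rational exponents, the ellipsoid method \cite{gls} computes this minimum to any accuracy in polynomial time, which solves the convexity gap problem. For $1/2<a=b<1$, the condition says that $W$ is a positive semidefinite M-matrix.

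For symmetric $W$, case (iv) shows that the cubic condition of \cite{mohan} is necessary. Case (ii) contains the logarithmic theorem of that paper. Indeed, let $W$ be a symmetric diagonally dominant M-matrix with row sums $d_i\geq 0$, and let $0<b<1$. Then
\[
p^\top Wp^b=\sum_{i<j}|W_{ij}|(p_i-p_j)(p_i^b-p_j^b)+\sum_id_ip_i^{1+b}
\]
is non-negative, hence convex. Subtracting $\sum_id_ip_i$, dividing by $b$ and letting $b\to0$ gives $p^\top W\log(p)$.

\medskip\noindent From now on $(a,b)\in\mathcal H$. Put $\varepsilon=-1$ if $0<b<1$, and $\varepsilon=1$ otherwise. An \emph{edge form} is
\[
E(\xi,\xi')=\varepsilon\big(\alpha K(\xi,\xi')+\alpha'K(\xi',\xi)\big),\quad\alpha,\alpha'>0 .
\]
It is convenient to write $z=p^{s/2}u$, so that $w=z^2$.

\head{Lemma 2} Every edge form satisfies $E\ge-C(w+w')$ for some $C$, and one $C$ serves for all $\alpha,\alpha'\in[1,2]$. If $b\le1$, then as $r=p/p'\to\infty$,
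\begin{align}\label{long}
E\ge-o(1)z^2+\mu(r)z'^2,\qquad\mu(r)\to\infty .
\end{align}
If $b<0$, then even $E\ge\mu(r)(z^2+z'^2)$.

\head{Proof} Let $b>1$. Then $\psi>0$ on the positive axis, and $\psi\to\infty$ at $0$ and at $\pm\infty$. By \eqref{deriv}, its unique minimizer is $\rho_*=-(b-1)/(a-1)$, with value $-\kappa:=s\rho_*|\rho_*|^{-2\theta}<0$. Also $K\ge0$ when $uu'=0$. Hence
\begin{align}\label{kappa}
K\ge-\kappa\,w^\theta w'^{1-\theta}\qquad(b>1),
\end{align}
which gives the bound.

Let $b\le1$, and put $\sigma=(a-b)/2>0$. Then $E=Xz^2+2Yzz'+X'z'^2$, where
\begin{equation}\label{XY}
\begin{aligned}
X&=\varepsilon\big[\alpha a(a-1)r^{-b}+\alpha'b(b-1)r^{-a}\big],\\
Y&=\varepsilon ab\big[\alpha r^{\sigma}+\alpha'r^{-\sigma}\big],\\
X'&=\varepsilon\big[\alpha b(b-1)r^{a}+\alpha'a(a-1)r^{b}\big].
\end{aligned}
\end{equation}
In all cases $X'\to+\infty$. If $0<b<1$, then $X\to0$ and $Y^2/X'=O(r^{-b})$. If $b=1$, then $X\to0$ and $Y^2/X'=O(r^{a-2})$, and $a<2$. In both cases \eqref{long} follows from
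\[
E\ge(X-2Y^2/X')z^2+X'z'^2/2 .
\]
If $b<0$, then $X\to+\infty$ and $Y^2/(XX')\to ab/(ab+1-s)<1$, which gives the stronger estimate.

Small $r$ is symmetric to large $r$, and the coefficients are bounded for intermediate $r$. This proves the lower bound. Uniformity follows by taking convex combinations of the four corner values of $(\alpha,\alpha')$. \eop

\noindent The next lemma allows the reductions to be built with real coefficients.

\head{Lemma 3} Consider one of the two graph gap problems. Fix constants $A\in\mathbb R$, $D>0$ and a finite list of forms. Suppose that each graph yields, in polynomial time, a sum $Q$ of $O(N)$ copies of the listed forms in $\Theta(N)$ variables. Suppose that, with one variable $h$ fixed at $\one$:
\begin{enumerate}
\item[(a)] $Q\ge AN-D\,\opt-\gamma DN/5$ at every configuration;
\item[(b)] $Q\le AN-D\,\opt+\gamma DN/5$ at some configuration where all $|K(\xi_i,\xi_j)|$ are bounded by a constant.
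\end{enumerate}
Then $(a,b)$ is hard.

\head{Proof} Fix a small $\delta>0$. For each pair of variables of each listed form, add an edge form with $\alpha,\alpha'\in[\delta,2\delta]$ that makes both off-diagonal coefficients rational. Add $C\delta(w_i+w_j)$ as well, and then round the diagonal coefficients up by at most $\delta$. By Lemma 2, this does not decrease $Q$ anywhere. At the configuration in (b), it increases $Q$ by $O(\delta N)$, which is at most $\gamma DN/10$ for small $\delta$.

Next add $\tau w(h)$, where $\tau$ is within $\gamma DN/10$ of $Dk-AN-\gamma DN/2$. Fixed rational approximations of the constants suffice for this. The result is a form $Q_{W_0}$, where $W_0$ has entries of size $O(N)$ with a fixed common denominator.

If $\opt\le k-\gamma N$, then $Q_{W_0}\ge0$ for $h=\one$, and hence everywhere. If $\opt\ge k$, then $Q_{W_0}\le-\gamma DN/10$ at a configuration where $Q_I=O(N)$. So $W=qW_0+I$ has the required properties for a fixed large integer $q$ that clears the denominator. \eop

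\head{Theorem 4} Every pair with $a\ge b>1$ is hard, even for non-negative $W$.

\head{Proof} The reduction is from independent sets. Let $t=(|\rho_*|^{-2/s},\rho_*)$, so that $w(t)=1$. For states $x,y$ put
\[
L(x,y)=K(x,y)+\kappa\theta w(x)+\kappa(1-\theta)w(y).
\]
By \eqref{kappa} and AM--GM, $L\ge0$, and $L(ty,y)=0$. If $L/(w(x)+w(y))\to0$, then \eqref{profile} forces $w(x)/w(y)\to1$ and $u_x/u_y\to\rho_*$, that is, $x/y\to t$.

Define $c_*>0$ by $1+c_*p_t^a\rho_*=0$, and put
\[
P(x,y,y')=K(y,y')+c_*K(x,y').
\]
When $x=ty$, the terms in $u_yu_{y'}$ cancel, while the squares have positive coefficients. So there are $c_0>0$ and a neighbourhood $U$ of $t$ such that, if $x=gy$ with $g\in U$,
\[
P\ge c_0p_y^ap_{y'}^b(u_y^2+u_{y'}^2)\ge c_0w(y)^\theta w(y')^{1-\theta}.
\]
Otherwise, with $S=w(x)+w(y)$, one has $L\ge c_1S$ for a constant $c_1>0$, and $P\ge-\kappa(1+c_*)S^\theta w(y')^{1-\theta}$. By Young's inequality, for any $M,\eta>0$ there is $\Lambda>0$ such that, in both situations,
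\begin{equation}\label{repel}
\begin{aligned}
R(x,y,y')&:=\Lambda L(x,y)+MP(x,y,y')+\eta w(y')\\
&\ \ge Mc_0\,w(y)^\theta w(y')^{1-\theta}.
\end{aligned}
\end{equation}

Take a variable $h$, a variable $y_i$ for each vertex, and a variable $x_e$ for each arbitrarily oriented edge $e=(i,j)$. Let
\begin{align*}
Q={}&\sum_i\big[K(h,y_i)+\kappa(1-\theta)w(y_i)\big]\\
&+\sum_{e=(i,j)}R(x_e,y_i,y_j).
\end{align*}
Put $A=0$, $D=\kappa\theta$ and $\eta=\gamma D/10$. For $h=\one$, the $i$th bracket is at least $\kappa(1-\theta)w(y_i)-\kappa w(y_i)^{1-\theta}$. This is always at least $-D$, and it is at least $-\eta$ when $w(y_i)\le\delta$, for a suitable $\delta>0$. Choose $M=D/(c_0\delta)$.

Let $T=\{i:w(y_i)>\delta\}$, and let $e(T)$ count the edges inside $T$. By \eqref{repel},
\[
Q\ge-D\big(|T|-e(T)\big)-\eta N\ge-D\,\opt-\eta N,
\]
because deleting one end of each such edge leaves an independent set. This is (a).

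For (b), set $y_i=t^{-1}$ on a maximum independent set, $y_i=(r,0)$ elsewhere, and $x_e=ty_i$. All $L$ terms vanish. As $r\to0$, all $P$ terms tend to zero, and the brackets tend to $-D$ on the set and to $0$ off it. So $Q\le-D\,\opt+3\eta N/2+o(1)$, and all values of $K$ stay bounded. Lemma 3 applies. All coefficients, including $\tau$, are non-negative. \eop

\noindent This proof uses a repulsion between variables. For $b\le1$ a different mechanism is used: symmetry breaking on a long cycle. \emph{Assume $b\le1$ until the end of Theorem 8}, and note that then $\theta>1/2$.

A \emph{gadget} $\Gamma$ is a sum of one edge form for each edge of a connected bipartite graph, plus a combination of the $w_i$. By Lemma 2, $\lambda(\Gamma)=\inf\Gamma/\sum_iw_i$ is finite. The gadget is \emph{tight} if $\lambda(\Gamma)=0$. Subtracting $\lambda(\Gamma)\sum_iw_i$ makes any gadget tight. Given a root $\xi_0$, the \emph{zero set} of a tight gadget consists of the configurations with $\xi_0=\one$ and $\Gamma=0$.

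\head{Lemma 5} The zero set $Z$ of a tight gadget is non-empty and compact, and all $u_i$ are nonzero on it. For every neighbourhood $U$ of $Z$ there is $c>0$ such that $\Gamma\ge c\sum_iw_i$, unless $u_0\neq0$ and the configuration divided by $\xi_0$ lies in $U$.

\head{Proof} For fixed $p$, the gadget is a positive semidefinite quadratic form in $z$. After changing the sign of $z$ on one side of the bipartition if necessary, all the coefficients $Y$ in \eqref{XY} are negative. Perron--Frobenius gives:
\begin{itemize}
\item[$(*)$] if $z\ne0$ and $\Gamma(p,z)\le0$, then no $z_i$ vanishes.
\end{itemize}
Take any sequence with $\sum_iz_i^2=1$ and $\Gamma\to0$. Pass to a subsequence along which $z\to z^*$ and every ratio $p_i/p_j$ converges in $[0,\infty]$. Put $i$ and $j$ in the same class if this limit is finite and positive. The classes are totally ordered by size. Let $p^*$ be a positive vector realizing the limiting ratios within each class.

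Suppose that there are several classes, and call an edge between two classes \emph{long}. By connectivity, a long edge exists. By Lemma 2, $z^*$ vanishes at the lower end of each long edge, and at both ends if $b<0$. Moreover, $\Gamma^\circ(p^*,z^*)\le0$, where $\Gamma^\circ$ omits the long edges.

If $b<0$, the long edges contribute zero at $(p^*,z^*)$, contradicting $(*)$.

If $0<b<1$, choose $p^*$ with the classes in their order and far apart. Each long edge contributes $Xz_i^{*2}$, where $i$ is its upper end, and $X<0$ for large $r$. This again contradicts $(*)$.

If $b=1$, replace $z^*$ by $|z^*|$, which does not increase $\Gamma^\circ$. Let $S$ be the support of $z^*$. It is a proper subset and spans no long edge. Since $X,X'>0$, the terms of $\Gamma$ involving only $S$ have a non-positive sum at $(p^*,z^*)$. Keep these values on $S$, and set $p_j=1/r$ for all $j\notin S$. Set $z_j=\zeta>0$ at one vertex outside $S$ that has a neighbour in $S$, and $z_j=0$ at the other vertices outside $S$. By \eqref{XY}, there are $c',C'>0$ such that, for large $r$,
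\[
\Gamma\le C'r^{-1}-2c'r^{\sigma}\zeta+C'r\zeta^2 .
\]
The minimum over $\zeta$ is $C'r^{-1}-c'^2r^{2\sigma-1}/C'$. It is negative for large $r$, contradicting tightness.

So there is one class, $\Gamma(p^*,z^*)=0$, and no $z_i^*$ vanishes. Along the subsequence, the configurations divided by $\xi_0$ therefore converge to a point of $Z$. All the assertions follow. \eop

\head{Lemma 6} There is a tight gadget $L(\xi,\xi')$ on one edge whose zero set, with root $\xi'$, is a single point $\xi=t$. It satisfies $w(t)=1$ and $|u_t|>1$.

\head{Proof} Let $E$ be the edge form with $\alpha=\alpha'=1$. The function $\Lambda\mapsto\lambda(E+\Lambda w')$ is concave. It is bounded above, as the states $\xi=\one$, $\xi'=(1,0)$ show. Choose a large $\Lambda$ at which it is differentiable, and make $E+\Lambda w'$ tight.

At every zero, $w'/(w+w')$ is the slope of a supporting line, so it equals the derivative. It is also $O(1/\Lambda)$, by Lemma 2. Thus $\beta=(w'/w)^{2\theta-1}$ is the same at all zeros, and it can be made arbitrarily small.

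For fixed $w,w'$, the ratio $\rho=u/u'$ can take any nonzero value. So by \eqref{profile}, at a zero it minimizes
\[
\tilde\psi(\rho)+\beta\tilde\psi(1/\rho),\qquad\tilde\psi=\varepsilon\psi .
\]
Comparison with $-\rho$ gives $\varepsilon ab\rho<0$. By \eqref{deriv}, either $\rho=1$ or
\begin{align}\label{stat}
(a-1)\rho+b-1=-\beta|\rho|^{4\theta-2}\big((b-1)\rho+a-1\big).
\end{align}

If $b=1$, then $\rho<0$ and $|\rho|^{3-4\theta}=\beta$. Since $\theta<2/3$, this determines $\rho$, and $|\rho|<1$.

If $b<1$, then $\rho>0$. Comparison with $1/\rho$ gives $\tilde\psi(\rho)\le\tilde\psi(1/\rho)$. Hence, for every $\rho_1>0$,
\[
(1+\beta)\tilde\psi(\rho)\le\tilde\psi(\rho_1)+\beta\tilde\psi(1/\rho_1).
\]
So $\tilde\psi(\rho)$ tends to $\inf_{(0,\infty)}\tilde\psi$ as $\beta\to0$. Now $\tilde\psi\to+\infty$ at $0$. At $+\infty$, it tends to $-\infty$ if $b>0$. If $b<0$, it is positive everywhere and tends to $0$. In both cases it follows that $\rho\to\infty$. Equation \eqref{stat} reads
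\[
\beta=\rho^{2-4\theta}\,\frac{(a-1)\rho+b-1}{(1-b)\rho-(a-1)} ,
\]
and the right side is strictly decreasing for large $\rho$. So for small $\beta$, the ratio $\rho$ is unique and exceeds $1$.

The values $w/w'$ and $\rho$ determine $\xi/\xi'$. Replacing $p$ by a constant multiple of $p$ multiplies the coefficients by positive numbers, and achieves $w(t)=1$. If $b=1$, finally exchange the two variables. \eop

\noindent Define two multiplicative functions of a state:
\[
\phi(\xi)=p^au^2,\qquad\chi(\xi)=p^b .
\]
Since $\phi\chi=w$ and $p_t\ne1$, neither $\phi(t)$ nor $\chi(t)$ equals $1$.

\head{Lemma 7} There is a tight gadget, called the \emph{wheel}, with root $\xi_0$ and further variables $\xi_1,\dots,\xi_{2m}$, having the following properties. Its zero set is invariant under the rotation $k\mapsto k+2 \pmod{2m}$ of the non-root variables. At each zero, both $\phi$ and $\chi$ are non-constant on the \emph{ports} $\xi_2,\xi_4,\dots,\xi_{2m}$.

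\head{Proof} The two-edge path $L(\xi',\xi)+L(\xi'',\xi')$ is tight, with the single zero $(\one,t,t^2)$. By Lemma 5, there is $c>0$ such that it is at least $c(w+w'+w'')$ whenever $\phi(\xi)=\phi(\xi'')$ or $\chi(\xi)=\chi(\xi'')$.

Let $\Gamma_m=\sum_{k=1}^{2m}L(\xi_{k+1},\xi_k)$, with $\xi_{2m+1}=\xi_1$. If $\phi$ or $\chi$ is constant on the ports, then summing over the $m$ two-edge paths gives $\Gamma_m\ge c\sum_{k\geq1}w_k$.

On the other hand, consider the test configuration
\begin{gather*}
\xi_k=t^k\quad(1<k<2m),\\
\xi_1=(p_t,0),\qquad\xi_{2m}=(p_t^{2m},0).
\end{gather*}
Only two terms of $\Gamma_m$ can be nonzero. By scaling, their values do not depend on $m$, whereas $\sum_kw_k=2m-2$. Fix $m\geq2$ so large that the quotient is below $c/2$.

With $E$ any edge form, let
\[
\Gamma=\Gamma_m+cw_0+\eta\sum_{k\text{ even}}E(\xi_0,\xi_k).
\]
Its graph is connected and bipartite. For small $\eta>0$, the test configuration with $\xi_0=(1,0)$ gives $\lambda(\Gamma)<c/2$. Also for small $\eta$, Lemma 2 gives $\Gamma\geq(c/2)\sum_{k\geq0}w_k$ whenever $\phi$ or $\chi$ is constant on the ports. Making $\Gamma$ tight gives the wheel. \eop

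\head{Theorem 8} Every pair in $\mathcal H$ with $b\le1$ is hard, even for matrices with $\varepsilon W_{ij}\ge0$ for $i\neq j$.

\head{Proof} The reduction is from MAX-CUT, in three steps.

\emph{Step 1: a bilinear cost.} Let $Z$ be the zero set of the wheel. For $x\in Z$, let $\bar\phi(x)$ and $\bar\chi(x)$ be the sums of $\phi$ and $\chi$ over the ports. Both are positive. Let $Z_\phi,Z_\chi\subseteq Z$ be the sets of minimizers of $\varepsilon\bar\phi$ and $\varepsilon\bar\chi$. They are compact and invariant under rotation.

By Lemma 7, the maximum and minimum of $\phi(x_2)$ on $Z_\phi$ differ by some $\Delta_\phi>0$. Likewise, $\chi(y_2)$ has a minimum $\chi_-$ and a maximum $\chi_-+\Delta_\chi$ on $Z_\chi$, with $\Delta_\chi>0$. Put $D=\Delta_\phi\Delta_\chi$ and $\eta=\gamma D/15$. For any wheel configuration $y$, let $\ell(y)$ be the point of $[0,1]$ nearest to $(\chi(y_2)-\chi_-)/\Delta_\chi$.

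For $(x,x',y,y')\in Z^4$ and $M>1$, define
\begin{align*}
J_0={}&\varepsilon M\big(\bar\phi(x)+\bar\phi(x')\big)\big(\bar\chi(y)+\bar\chi(y')\big)\\
&-\big(\phi(x_2)-\phi(x_2')\big)\big(\chi(y_2)-\chi(y_2')\big).
\end{align*}
The first term attains its minimum, say $A$, exactly on $Z_\phi^2\times Z_\chi^2$. For $y,y'\in Z_\chi$,
\begin{align}\label{exact}
\min_{x,x'\in Z_\phi}J_0=A-D|\ell(y)-\ell(y')| .
\end{align}
By compactness, $M$ can be fixed so large that, on all of $Z^4$,
\begin{align}\label{approx}
J_0\ge A-D|\ell(y)-\ell(y')|-\eta .
\end{align}
Observe that $J_0$ is a sum of terms $\varepsilon c_{kl}\phi(\xi_k)\chi(\xi_l)$ with $c_{kl}\ge M-1>0$. Here $\xi_k$ runs over the ports of $x,x'$, and $\xi_l$ over the ports of $y,y'$.

\emph{Step 2: realizing the cost by a form.} Join $h$ to a variable $h'$ by a path of $\nu$ copies of $L$, directed so that at a zero $h'=gh$ with $g=t^\nu$. Attach two wheels with root $h$ and two with root $h'$. The sum $B$ is a tight gadget. Its zero set, with root $h$, is parametrized by $Z^4$: the wheels at $h$ are in configurations $y,y'$, and those at $h'$ are in configurations $gx,gx'$.

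Uniformly for $\xi,\xi'$ in a compact set,
\[
\frac{K(g\xi,\xi')}{a(a-1)\phi(g)}=\phi(\xi)\chi(\xi')+O(|u_t|^{-\nu}).
\]
Join each port $k$ of the wheels at $h'$ to each port $l$ of the wheels at $h$ by the edge form with
\[
\alpha=\frac{c_{kl}}{a(a-1)\phi(g)}
\]
and a small $\alpha'>0$. Let $J$ be the sum of these edge forms. Choosing first $\nu$ large and then $\alpha'$ small gives $|J-J_0|\le\eta$ on the zero set of $B$.

For large $\Lambda$, the form $F=\Lambda B+J$ satisfies
\begin{align}\label{block}
F\ge A-D|\ell(y)-\ell(y')|-3\eta
\end{align}
at every configuration with $h=\one$. In a neighbourhood of the zero set, this follows from \eqref{approx}, continuity and $B\ge0$. Outside that neighbourhood, Lemmas 2 and 5 give $F\ge(\Lambda c-C)\sum_iw_i$ with $c>0$ and $C$ independent of $\Lambda$. This exceeds $A$ for large $\Lambda$, since $w(h)=1$.

\emph{Step 3: the graph.} Discard isolated vertices. Use one common path from $h$ to $h'$. Give each vertex $i$ a wheel $y^i$ at $h$, and give each edge two wheels at $h'$. Let $Q$ be the sum, over the edges $\{i,j\}$, of the copy of $F$ on the path, the wheels $y^i,y^j$ and the two wheels of that edge.

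The convex function $\sum_{\{i,j\}}|\ell_i-\ell_j|$ is maximized over the unit cube at a vertex, where it counts a cut. So \eqref{block} gives
\[
Q\ge AN-D\,\opt-3\eta N,
\]
which is condition (a).

For (b), take a maximum cut. Choose $y^i\in Z_\chi$ with $\ell(y^i)$ equal to $0$ or $1$ according to the side of $i$. Choose the wheels of each edge to attain \eqref{exact}, and put the path at its zero. Every copy of $B$ vanishes, so $Q\le AN-D\,\opt+\eta N$. All states lie in a fixed compact set. Lemma 3 applies, and its rounding preserves the signs of the off-diagonal coefficients. \eop

\noindent Theorems 1, 4 and 8 cover every pair of exponents. For $b<1$ one has $\varepsilon ab<0$, so the hard instances have non-positive mixed second derivatives, as claimed in the introduction. Three special cases are worth recording.

\head{Corollary 9} The following problems are strongly NP-hard.
\begin{enumerate}
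\item[(i)] For fixed $\alpha\in(1,2)$, deciding whether $p^\top Wp^\alpha$ is convex on the positive orthant.
\item[(ii)] For fixed even $k\geq2$ and non-negative $W$, deciding whether $(p^k)^\top Wp^k$ is convex on all of $\mathbb R^n$.
\item[(iii)] For non-negative $W$ and an integer $\mu\geq0$, deciding whether $\sum_{i,j}W_{ij}p_i^3/p_j-\mu\|p\|^2$ is convex on the positive orthant.
\end{enumerate}

\head{Proof} Part (i) is Theorem 8 for $(a,b)=(\alpha,1)$, after transposing $W$. In (ii), changing the signs of coordinates changes the Hessian by a congruence. So convexity on the orthant is equivalent to convexity on $\mathbb R^n$, and Theorem 4 applies. For (iii), take an instance $W'$ from Theorem 8 with $(a,b)=(3,-1)$, where $\varepsilon=1$ and $f_I=\|p\|^2$. Put $\mu=\max_i|W'_{ii}|$ and $W=W'+\mu I$. \eop

\noindent For $k=2$, part (ii) strengthens the quartic theorem of \cite{aopt} to non-negative combinations of the monomials $p_i^2p_j^2$. It also shows that, unless P$=$NP, the semidefinite conditions of \cite{mohan} for $(p^k)^\top Wp^k$ cannot be replaced by any exact test that runs in polynomial time. In part (iii), every term of the sum is convex, and it is only the amount of curvature that is hard to compute.

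\section{Conclusion}
\noindent Outside $\mathcal H$, convexity of $(p^a)^\top Wp^b$ is described by sign conditions, elementary inequalities, positive semidefiniteness or one convex program. Inside $\mathcal H$, recognizing it is strongly NP-hard, even with a margin. Two cases are left open. In case (ii) of Theorem 1, polynomial time is established for the gap problem, but not for deciding the exact sign of the minimum. Also, the reductions use non-symmetric matrices when $a\ne b$. It would be interesting to know how much the hard region shrinks when $W$ is required to be symmetric.

\end{document}
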